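# How Much Can Control Variates Gain in Slate Off-Policy Evaluation?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the finite-sample minimax risk of off-policy evaluation for slates with bounded additive rewards. Consider $K$ slots of $d$ actions, $S\ge2$ contexts, reward noise of variance at most $\sigma^2$, uniform logging, and a deterministic target policy. Up to absolute constants, the smallest worst-case mean squared error from $n$ samples is

$$\min\Big\{1,\ \frac1n+\frac{Kd}{n}\min\Big\{1,\ \sigma^2+\frac{S(d+\log K)}{n}\Big\}\Big\}.$$

The optimal control variates of Vlassis et al. (2021a) can have risk of order $Kd/n$ even without noise. The formula says when that rate can be beaten, and by how much. An exactly unbiased control variate estimator attains it whenever it is below one. With one context and no noise, constant accuracy takes $\Theta(\sqrt{Kd(d+\log K)})$ samples, although the reward has order $Kd$ free parameters. The lower bound rests on a construction in which the unknown rewards of some slots act as smooth noise for the others.

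## 1 Introduction

A ranked list or a personalized page is assembled from many choices, yet its quality is often recorded as a single number. Off-policy evaluation (OPE) asks what this number would average under a new policy, given a log collected under an old one. With $K$ slots and $d$ actions per slot, importance sampling can have variance of order $d^K$. When mean rewards are additive over slots, the pseudoinverse (PI) estimator of Swaminathan et al. (2017) lowers this to order $Kd$.

Vlassis et al. (2021a) improve on PI by attaching one control variate to each slot and optimizing the weights. Their variance guarantees are asymptotic and compare estimators within this class. They leave open both the finite-sample behavior and the value of control variates that depend on the context and the action. Their ranking benchmark makes these questions concrete. Its queries are drawn repeatedly from a finite pool, and its additive metric, NDCG, is a deterministic function of the query and the slate. With enough data, a learned reward model would remove all the variance caused by the logged actions. It is less clear what can be done before such a model is accurate.

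In this paper we answer that question up to absolute constants, over all estimators. Until there are about $d+\log K$ samples per context, PI is already minimax optimal. From then on the attainable variance falls in inverse proportion to the sample size, until it reaches the level set by reward noise and by the variation between contexts. Gains therefore begin long before the roughly $Kd$ parameters of a context can be identified. Our main technical contribution is to show that no estimator makes the variance fall faster, even when rewards are observed without error.

### 1.1 Related work

Variance reduction for PI has been studied through doubly robust (DR) corrections (Su et al., 2020) and through control variates (Vlassis et al., 2021a,b). Gupta et al. (2024) and Jeunen and Gupta (2026) analyze optimal baselines for single actions, and the latter also treat rankings with position-level feedback. Kiyohara et al. (2024) drop additivity and learn a slate abstraction. To our knowledge, no matching finite-sample minimax bounds were available for slates with recurring contexts and low noise.

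For unstructured actions, minimax bounds are due to Li et al. (2014), Wang et al. (2017), and Ma et al. (2022). When contexts are too rich for rewards to be learned, importance weighting is essentially optimal (Robins and Ritov, 1997; Wang et al., 2017). The closest general result is that of Mou et al. (2022). They bound the risk of DR estimators by the efficient variance plus a weighted regression error, and show that a penalty persists while the sample is small relative to the complexity of the reward class. We find the order of the penalty for slates at every sample size, including the range in which rewards are partly learned. The noiseless bound of Li et al. (2014) uses actions that are never observed. We use that argument for bounded $K$, but it gives nothing once every action has been logged in every slot and context.

Our upper bound combines existing tools: the DR correction, slot-level control variates, and the exponentiated gradient method of Kivinen and Warmuth (1997). It is similar in spirit to the debiased lasso (Zhang and Zhang, 2014). That bounded linear functions of $K$ bits can be learned in $L^2$ from order $\log K$ examples is well known; see Eskenazis and Ivanisvili (2022). In the lower bound we borrow geometrically decreasing scales from Do Ba et al. (2010), the choice of one column per block from Joseph and Barron (2012), and soft covering from Wyner (1975). The new step turns these into a Fisher information bound for noiseless observations.

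## 2 Setup and Notation

We write $[K]=\{1,\dots,K\}$ and use natural logarithms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Throughout, $K\ge1$, $d\ge2$, $\sigma\in[0,1]$, and

$$L=d+\log K .$$

Since $\log K\le 2(\sqrt K-1)$, we have $L\le d\sqrt K$.

The log contains $n$ iid copies $(X_i,A_i,R_i)$ of $(X,A,R)$. The context $X\in[S]$ has law $\nu$. The slate $A$ is uniform on $[d]^K$ and independent of $X$. The reward satisfies

$$R\in[0,1],\qquad f(x,a):=\mathbb E[R\mid X=x,A=a]=\sum_{k=1}^K\phi_k(a_k,x),\qquad \operatorname{Var}(R\mid X,A)\le\sigma^2, \tag{1}$$

for unknown functions $\phi_k$. The target policy is deterministic and known. After relabeling actions within each context, it always plays $\mathbf 1=(1,\dots,1)$, and its value is $\theta=\mathbb E f(X,\mathbf 1)$.

For a generic slate $A=(A_1,\dots,A_K)$, put

$$Y_k=d\,\mathbb I(A_k=1),\qquad Z_k=Y_k-1,\qquad G=1+\sum_kZ_k .$$

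The $Z_k$ are independent, with mean zero and variance $d-1$, so $\mathbb EG^2\le Kd$. Every additive function $g$ of the slate satisfies $\mathbb E[Gg(A)]=g(\mathbf 1)$. PI is the sample mean of $GR$, so it is unbiased and has risk at most $Kd/n$. Vlassis et al. (2021a) attain the asymptotic variance

$$V^*=\min_{w\in\mathbb R^K}\operatorname{Var}\Big(GR-\sum_kw_kZ_k\Big).$$

We study the minimax risk

$$\mathcal R_n=\inf_{\hat\theta_n}\ \sup\ \mathbb E(\hat\theta_n-\theta)^2 .$$

The infimum is over all estimators, including biased and randomized ones. The supremum is over all $\nu$ and all reward laws satisfying (1). We write $\mathcal R_n(\nu)$ for the same quantity when $\nu$ is fixed and known, so that $\mathcal R_n(\nu)\le\mathcal R_n$. Proofs are in Section 8 and the Appendix.

## 3 The Minimax Risk

**Theorem 1 (Minimax risk of slate OPE).** *For all $n\ge1$, $K\ge1$, $d\ge2$, $S\ge2$ and $\sigma\in[0,1]$,*

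$$\mathcal R_n\asymp\min\Big\{1,\ \frac1n+\frac{Kd}{n}\min\Big\{1,\ \sigma^2+\frac{SL}{n}\Big\}\Big\}.$$

If $\sigma$ is of constant order, nothing beats PI, clipped to $[0,1]$, by more than a constant factor in the worst case. If $\sigma=0$, there are three regimes.

| Samples per context | Order of the risk (capped at 1) |
|---|---|
| $n/S\le L$ | $Kd/n$, the rate of PI |
| $L\le n/S\le KdL$ | $KdSL/n^2$ |
| $n/S\ge KdL$ | $1/n$, the on-policy rate |

The middle regime is already present without contexts.

**Corollary 1 (Sample complexity for one context).** *Let $S=1$ and $\sigma=0$. For every $\varepsilon\in(0,1]$, root mean squared error $\varepsilon$ is attainable with $O(\sqrt{KdL}/\varepsilon)$ samples. If $n\le\sqrt{KdL}$, the minimax risk is at least a positive absolute constant.*

For $d=2$, this says that predicting a bounded linear function of $K$ bits at a prescribed point takes $\Theta(\sqrt{K\log K})$ noiseless random examples.

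## 4 A Limit of Slot-Level Control Variates

Before constructing an optimal estimator, we note that it must use more than a sum of slot-level corrections.

**Lemma 1 (Variance floor).** *Let $R=\mathbb I(A_1\le d/2)$, which satisfies (1) with $\sigma=0$. For all functions $c_1,\dots,c_K$,*

$$\operatorname{Var}\Big(GR-\sum_kc_k(X,A_k)\Big)\ge\frac29(K-1)(d-1).$$

The bound applies to $V^*$. It also applies to the context- and action-dependent slot-level control variates proposed as future work by Vlassis et al. (2021a). For $K\ge2$ and large $n$, both classes therefore miss the noiseless minimax rate by a factor of order $Kd$. The variance that remains comes from multiplying the weight of one slot by the reward of another.

## 5 An Unbiased Estimator That Attains the Rate

Let $\mathcal H$ be the list of the $K2^d$ functions $a\mapsto\mathbb I(a_k\in E)$, indexed by $k\in[K]$ and $E\subseteq[d]$. Note that $\log|\mathcal H|\le L$.

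**Lemma 2 (Bounded additive rewards are mixtures).** *Every additive function from $[d]^K$ to $[0,1]$ is a convex combination of members of $\mathcal H$.*

For $n\ge3$, take three disjoint folds of $T=\lfloor n/3\rfloor$ samples.

1. Give each context $x$ a distribution $p_x$ on $\mathcal H$, initially uniform, and process the first fold in order. Before sample $i$, let $f_i(x,a)=\sum_hp_x(h)h(a)$. Then multiply each $p_{X_i}(h)$ by $\exp\{4(R_i-f_i(X_i,A_i))h(A_i)\}$ and renormalize. Set $\hat f=T^{-1}\sum_{i\le T}f_i$.
2. Let $\hat w_k(x)$ be the average of $R-\hat f(X,A)$ over the second-fold samples with $X=x$ and $A_k=1$. If there are none, set it to zero.
3. Let $\hat\theta_n$ be the third-fold average of

$$\Gamma=\hat f(X,\mathbf 1)+G\big(R-\hat f(X,A)\big)-\sum_k\hat w_k(X)Z_k .$$

The procedure uses neither $\nu$ nor $\sigma$. The weight of $(k,E)$ in step 1 is always proportional to a product over the elements of $E$. Each update can therefore be done in $O(Kd)$ operations.

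**Lemma 3 (Error of the reward model).** *For a fresh pair $(X,A)$,*

$$\mathbb E\big(f(X,A)-\hat f(X,A)\big)^2\le\sigma^2+\frac{SL}{2T}.$$

Without step 2 we would have the DR version of PI (Su et al., 2020). Its variance involves the regression error weighted by $G^2$, which can exceed $Kd$ times the unweighted error by a factor of order $d/K$. The slot-level control variates remove this excess.

**Lemma 4 (Finite-sample risk).** *The estimator satisfies $\mathbb E\hat\theta_n=\mathbb E[GR]$, whether or not rewards are additive. Under (1),*

$$\mathbb E(\hat\theta_n-\theta)^2\le\frac1T\Big[\operatorname{Var}f(X,\mathbf 1)+Kd\Big(5\sigma^2+4\min\Big\{1,\frac{SL}{T}\Big\}\Big)\Big].$$

The same proof covers any known factored logging policy with at most $d$ actions per slot, provided each target action has probability at least $1/d$. In that case $Y_k$ is the usual slot-level density ratio.

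## 6 Lower Bounds Without Reward Noise

Let $K_1=\lceil K/2\rceil$, and define a signal on the first $K_1$ slots by

$$\psi(a)=\frac1{K_1}\sum_{k\le K_1}\big(\mathbb I(a_k=1)-\mathbb I(a_k=2)\big).$$

It is large at the target and small on typical logged slates:

$$|\psi|\le1,\quad \psi(\mathbf 1)=1,\quad \mathbb E\psi(A)=0,\quad \mathbb E\psi(A)^2\le\frac4{Kd},\quad \mathbb P(\psi(A)\ne0)\le\frac{2K}d. \tag{2}$$

We hide this signal using the other slots. A *mask* is a random additive function $g$ of the last $K-K_1$ slots, with $|g|\le1/4$ and $g(\mathbf 1)=0$ almost surely. Given a mask, let $P^m_t$ be the law of

$$\big(A_i,\ t\psi(A_i)+g(A_i)\big)_{i\le m}.$$

The slates are iid uniform and independent of $g$, and one draw of $g$ serves all $m$ observations. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

**Lemma 5 (Unknown slots act as noise).** *There is an absolute constant $K_0$ with the following property. For all $K\ge K_0$, $d\ge2$, and integers $m$ with $L\le m\le9dK^{3/4}$, there is a mask such that, for every real $t$,*

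$$H^2(P_t^m,P_{-t}^m)\lesssim\frac{t^2m^2}{KdL}+\frac1K .$$

The first term is the bound one would get from independent Gaussian reward noise of variance $L/m$. This matches the order of the regression error in Lemma 3. It would not be enough to show that $g$ is hard to learn, because an unpredictable mask with values on a lattice can still reveal an arbitrarily small shift. The lemma needs the joint law of the mask values to be smooth, given the logged slates.

**Lemma 6 (Combining contexts).** *Suppose there are $M\ge1$ disjoint groups of contexts, each of $\nu$-probability $q$. If an integer $m$ satisfies $\max\{L,8nq\}\le m\le9dK^{3/4}$, then for every $\sigma\in[0,1]$,*

$$\mathcal R_n(\nu)\gtrsim q^2\min\Big\{M^2,\ \frac{MKdL}{m^2}\Big\}.$$

**Lemma 7 (Lower bound with a known context law).** *The bound*

$$\mathcal R_n(\nu)\gtrsim\min\Big\{1,\ \frac{Kd}n\min\Big\{1,\ \sigma^2+\frac{SL}n\Big\}\Big\}$$

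*holds (i) for uniform $\nu$, whenever $S\ge1$ and $n\le SdK^{3/4}$, and (ii) for some $\nu$, whenever $S\ge2$ and $n>SdK^{3/4}$.*

Part (i) shows that the difficulty is present when all contexts are equally frequent, as in the ranking benchmark. Some restriction on $n$ is needed there, since a noiseless log eventually reveals every reward.

## 7 Conclusions and Discussion

We characterized the minimax risk of slate OPE as a function of the sample size, the slate dimensions, the number of contexts, and the noise level. Slot-level control variates can be improved by a factor as large as order $Kd$. The improvement requires low noise and arrives at a rate governed by $S(d+\log K)/n$. Combined with a suitable reward model, control variates achieve all of it, and they do so without bias.

**Future Work.** Our lower-bound constants are not optimized and are too small to predict performance on a particular dataset. We report no experiments. The lower bound assumes uniform logging and equal slot sizes, and a sharp formula for heterogeneous slots remains open. So does the exact rate for equally likely contexts beyond $dK^{3/4}$ samples per context.

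**Societal Impacts.** The gains depend on seeing a context repeatedly. The hard instances in Lemma 7(ii) place all the uncertainty on rare contexts. When contexts represent groups of people, a precise overall estimate can coexist with very little knowledge about small groups.

## 8 Proofs of the main results

Lemma 5 is proved in the Appendix. We use the following standard facts (see Tsybakov, 2009, Chapter 2, for the Hellinger distance and the testing method).

- $H$ is a metric and does not increase under a Markov kernel. Total variation satisfies $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$.
- $H^2$ is subadditive over independent components. If two joint laws share a marginal, their $H^2$ is the average $H^2$ of the conditional laws.
- If a density $p$ has finite Fisher information matrix $\mathbf J=4\int\nabla\sqrt p\,(\nabla\sqrt p)^\top$, then

$$H^2\big(p,\ p(\cdot-v)\big)\le\tfrac14v^\top\mathbf Jv. \tag{3}$$

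We write $p_0(u)=\frac{15}{16}(1-u^2)^2$ for a density on $[-1,1]$. Its Fisher information is $10$.

**Proof of Lemma 1.** Decompose

$$GR=Y_1R+\mathbb E[R]\sum_{k\ge2}Z_k+(R-\mathbb ER)\sum_{k\ge2}Z_k .$$

The last term is uncorrelated with every function of $X$ and a single slot. Its variance is $(K-1)(d-1)\operatorname{Var}R$, and $\operatorname{Var}R\ge2/9$. ∎

**Proof of Lemma 2.** Write the function as $c+\sum_k\phi_k(a_k)$ with $\min\phi_k=0$. Its minimum is $c\ge0$ and its maximum is $c+\sum_k\max\phi_k\le1$. We have

$$\phi_k(a_k)=\int_0^{\max\phi_k}\mathbb I(\phi_k(a_k)>u)\,du,$$

a nonnegative combination of members of $\mathcal H$ with total weight $\max\phi_k$. Put weight $c$ on $E=[d]$ and the remaining weight on $E=\emptyset$. ∎

**Proof of Lemma 3.** Let $p^*_x$ represent $f(x,\cdot)$ as in Lemma 2. Let $\Phi_i$ be $\sum_x\mathrm{KL}(p_x^*\|p_x)$ just before sample $i$. Then $\Phi_1\le SL$ and $\Phi_i\ge0$.

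Evaluate $f$ and $f_i$ at $(X_i,A_i)$ and put $u=R_i-f_i$. Hoeffding's lemma gives

$$\Phi_i-\Phi_{i+1}=4uf-\log\sum_hp_{X_i}(h)e^{4uh(A_i)}\ge4u(f-f_i)-2u^2=2(f-f_i)^2-2(R_i-f)^2 .$$

Summing and taking expectations gives $\sum_i\mathbb E(f-f_i)^2\le SL/2+T\sigma^2$. The function $f_i$ is independent of $(X_i,A_i)$, so Jensen's inequality completes the proof. ∎

**Proof of Lemma 4.** Condition on the first two folds. Since $\hat f$ is additive and $\mathbb E[Z_k\mid X]=0$, the mean of $\Gamma$ is $\mathbb E[GR]$. This proves unbiasedness.

Under (1), write $\delta=f-\hat f=\delta_0(x)+\sum_k\delta_k(x,a_k)$, where each $\delta_k(x,\cdot)$ has mean zero. Put

$$w_k(x)=\mathbb E[\delta\mid X=x,A_k=1]=\delta_0(x)+\delta_k(x,1),$$

so that $|w_k|\le1$. Because $Y_k$ vanishes unless $A_k=1$,

$$Z_k\big(\delta_0(X)+\delta_k(X,A_k)\big)=Z_kw_k(X)-\delta_k(X,A_k)+\delta_k(X,1).$$

Substituting this into $G\delta=\delta+\sum_kZ_k\delta$ yields

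$$\Gamma=f(X,\mathbf 1)+G\big(R-f(X,A)\big)+\sum_{j\ne k}Z_k\delta_j(X,A_j)+\sum_k\big(w_k(X)-\hat w_k(X)\big)Z_k. \tag{4}$$

The four terms are uncorrelated. We bound their variances, averaged over the first two folds. Let $\kappa=\min\{1,SL/T\}$. Lemma 3 and $|\delta|\le1$ give $\mathbb E\delta^2\le\sigma^2+\kappa$.

The second term contributes at most $Kd\sigma^2$. The third is the sum of the orthogonal variables $Z_k\delta_j+Z_j\delta_k$ over $j<k$. It contributes at most

$$2\sum_{j\ne k}\mathbb E[Z_k^2\delta_j^2]\le2Kd\,\mathbb E\delta^2\le2Kd(\sigma^2+\kappa).$$

For the fourth term, condition on the first fold. If $\hat w_k(x)$ averages at least one sample, its mean squared error is at most

$$\operatorname{Var}(R-\hat f\mid X=x,A_k=1)\le\sigma^2+\mathbb E[\delta^2\mid X=x].$$

Otherwise its squared error is at most one. The latter case has total weight

$$\sum_x\nu(x)\big(1-\nu(x)/d\big)^T\le\min\{1,Sd/T\}\le\kappa .$$

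Hence $\mathbb E(\hat w_k(X)-w_k(X))^2\le2(\sigma^2+\kappa)$, and the fourth term contributes at most $2Kd(\sigma^2+\kappa)$. Add the four contributions and divide by $T$. ∎

**Proof of Lemma 6.** We may enlarge the absolute constant $K_0$. All instances below are noiseless.

Suppose first that $K<K_0$. In group $j$ let the reward be $b_j\mathbb I(a_1=1)$, with independent fair bits $b_j$, and let it be zero elsewhere. Then $\theta=q\sum_jb_j$. A given bit is unobserved with probability

$$(1-q/d)^n\ge e^{-2nq/d}\ge e^{-3K_0}.$$

The expected posterior variance of $\theta$ is thus at least $q^2Me^{-3K_0}/4$. This suffices, since $KdL/m^2\le K_0$.

Now suppose $K\ge K_0$. Put

$$\eta=\frac{m^2}{KdL}\ge\frac1K,\qquad t^2=c_1\min\{1,1/\eta\},$$

with $t>0$ and a constant $c_1\le1/16$. In group $j$ let the reward be

$$\tfrac12+b_jt\psi(a)+g_j(a),$$

and let it be $1/2$ elsewhere. The $g_j$ are independent masks from Lemma 5. The $b_j$ are independent signs, with mean $+\epsilon$ under one prior and $-\epsilon$ under a second. Every realization satisfies (1), and $\theta=\frac12+tq\sum_jb_j$.

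Given the logged contexts, the data from different groups are independent. Apart from the constant $1/2$, a group with $N$ samples has law

$$Q_\pm=\tfrac{1\pm\epsilon}2P^N_t+\tfrac{1\mp\epsilon}2P^N_{-t},$$

where $P^N_{\pm t}$ uses the same mask law for every $N$. We have

$$H^2(Q_+,Q_-)\le\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}=\epsilon^2\int\frac{(dP^N_t-dP^N_{-t})^2}{dP^N_t+dP^N_{-t}}\le2\epsilon^2H^2(P_t^N,P_{-t}^N).$$

The last distance is nondecreasing in $N$, and $\mathbb P(N>m)\le(enq/m)^m\le e^{-m}\le1/K$. Lemma 5 therefore gives, for an absolute constant $C$,

$$\mathbb EH^2(P_t^N,P_{-t}^N)\le\beta^2:=C(t^2\eta+1/K).$$

Choose $c_1$ small and $K_0$ large so that $\beta\le1/64$. Since $t^2\eta\ge c_1/K$, we also have $\beta^2\lesssim t^2\eta$. Set $\epsilon^2=\min\{1,1/(32M\beta^2)\}$. The two laws of the full log then have $H^2\le2M\epsilon^2\beta^2\le1/16$, and so $\mathrm{TV}\le1/4$.

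Under the two priors, $\theta$ has means $\frac12\pm\Delta$, where $\Delta=tq\epsilon M$. By Chebyshev's inequality, it is farther than $\Delta/2$ from its mean with probability at most

$$\frac{4(1-\epsilon^2)}{\epsilon^2M}\le128\beta^2\le\frac1{32}.$$

Averaged over the two priors, any estimate falls on the wrong side of $1/2$ with probability at least $3/8$. Its error is therefore at least $\Delta/2$ with probability at least $1/4$. Finally,

$$\Delta^2=q^2\min\Big\{t^2M^2,\ \frac{t^2M}{32\beta^2}\Big\}\gtrsim q^2\min\Big\{M^2,\ \frac M\eta\Big\}. \qquad ∎$$

**Proof of Lemma 7.** It suffices to prove the two lower bounds

$$\min\{1,\ \sigma^2Kd/n\}\qquad\text{and}\qquad\min\{1,\ Kd/n,\ KdSL/n^2\}$$

separately, up to constants.

For the first, assume $\sigma>0$. Take $R=\frac12\pm t\psi(A)+\sigma\gamma/4$, with $0<t\le1/4$ and a fresh $\gamma\sim p_0$ for each sample. The two policy values differ by $2t$. By (2) and (3), the two logs have $H^2\lesssim nt^2/(\sigma^2Kd)$. Take $t^2$ to be a small constant times $\min\{1,\sigma^2Kd/n\}$. Then $\mathrm{TV}\le1/4$, and the risk is at least $3t^2/8$. This works for every $\nu$.

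For the second bound in case (i), let $M=\min\{S,\lceil n/L\rceil\}$ and form $M$ groups of $\lfloor S/M\rfloor$ contexts. Then $1/(2M)\le q\le1/M$. Also $n/M\le\max\{n/S,L\}\le dK^{3/4}$, so $m=\lceil\max\{L,8n/M\}\rceil$ is allowed in Lemma 6. Moreover,

$$Mm^2\lesssim ML^2+n^2/M\lesssim L^2+nL+n^2/S .$$

Lemma 6 gives $\mathcal R_n(\nu)\gtrsim\min\{1,\ Kd/L,\ Kd/n,\ KdSL/n^2\}$, and $Kd/L\ge1$.

In case (ii), give each of $M=S-1$ contexts the probability $q=dK^{3/4}/n<1/S$, and give the remaining mass to the last context. With $m=\lceil8dK^{3/4}\rceil$, Lemma 6 yields

$$\mathcal R_n(\nu)\gtrsim\frac{\min\{S^2d^2K^{3/2},\ SKdL\}}{n^2}=\frac{SKdL}{n^2},$$

because $L\le d\sqrt K$. ∎

**Proof of Theorem 1.** For the upper bound, use whichever of Lemma 4 and the constant estimate $1/2$ has the better guarantee. The latter also covers $n\le2$.

For the lower bound, Lemma 7 supplies every term except $1/n$. To obtain that term, take two contexts with constant rewards $0$ and $1$, and probabilities $\frac12\pm c/\sqrt n$ in either order. For a small constant $c$, the two logs have $\mathrm{TV}\le1/4$, while the values differ by $2c/\sqrt n$. ∎

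**Proof of Corollary 1.** Here $\operatorname{Var}f(X,\mathbf 1)=0$, so Lemma 4 bounds the risk by $4KdL/T^2$. For the converse, apply Lemma 7(i), noting that $\sqrt{KdL}\le dK^{3/4}\le Kd$. ∎

## Appendix A: Proof of Lemma 5

Write $\mathbf A=(A_1,\dots,A_m)$ for the logged slates and $\boldsymbol\psi=(\psi(A_i))_{i\le m}$. The coordinates of $\boldsymbol\psi$ are independent and centered, and they are independent of the mask slots. We give one construction for each term of $L$.

### A.1 The case $d\ge\log K$

Here $L\le2d$. We give the mask smooth random coefficients, and show that a small change in them can absorb the signal.

**Construction.** Let $s=\lceil256m/d\rceil$ and $J=\lceil\log K\rceil$. Assign $s$ pairs of mask slots to each level $j\in[J]$, with all pairs disjoint. This uses $O(K^{3/4}\log K)$ slots, which are available for large $K_0$.

Let $F_j(a)\in\mathbb R^{sd}$ concatenate the vectors $\mathbf e_{a_k}-\mathbf e_{a_{k'}}$ over the pairs $(k,k')$ of level $j$. Here $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^d$. Define

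$$g(a)=\sum_{j\le J}\lambda_j\langle\gamma_j,F_j(a)\rangle,\qquad\lambda_j=\frac{2^{-j}}{8s},$$

where all coordinates of $\gamma=(\gamma_1,\dots,\gamma_J)$ are iid with density $p_0$. Each inner product is at most $2s$ in absolute value and vanishes at $\mathbf 1$. Hence $g$ is a mask.

**Moving one observation.** Let $\omega_{ij}$ be the component of $F_j(A_i)$ orthogonal to the span of $\{F_j(A_{i'}):i'\ne i\}$. Call level $j$ *good* for $i$ if $\|\omega_{ij}\|^2\ge s/4$.

The variable $\|F_j(A_i)\|^2$ is twice a $\mathrm{Bin}(s,1-1/d)$ variable. It is below $s/2$ with probability at most $e^{-s/8}\le1/32$.

Also $\mathbb E[F_j(A_i)F_j(A_i)^\top]\preceq(2/d)I$. The span has dimension less than $m$ and is independent of $A_i$. The squared norm of the projection onto it therefore has mean at most $2m/d\le s/128$, and it exceeds $s/4$ with probability at most $1/32$.

Thus each level is good for $i$ with probability at least $15/16$, independently across levels.

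If $j$ is the first good level for $i$, let $u_i$ be the coefficient vector equal to $\omega_{ij}/(\lambda_j\|\omega_{ij}\|^2)$ at level $j$ and zero at the other levels. Adding $u_i$ to $\gamma$ raises $g(A_i)$ by one and leaves the other $m-1$ mask values unchanged. If no level is good, set $u_i=0$. Then

$$\mathbb E\|u_i\|^2\le\sum_{j\ge1}16^{1-j}\cdot256\,s\,4^j\lesssim\frac md .$$

**Absorbing the signal.** Let $\mathcal B$ be the event that some $i$ has $\psi(A_i)\ne0$ and no good level. By independence and (2),

$$\mathbb P(\mathcal B)\le m\cdot\frac{2K}d\cdot16^{-J}\le18K^{7/4-\log16}\le\frac{18}K .$$

Put $u=\sum_i\psi(A_i)u_i$. The $u_i$ depend only on the mask slots, so the cross terms have mean zero and

$$\mathbb E\|u\|^2=\mathbb E\psi(A)^2\sum_i\mathbb E\|u_i\|^2\lesssim\frac{m^2}{Kd^2}.$$

Fix $\mathbf A$ outside $\mathcal B$. The observed values under $P^m_{\pm t}$ are the images of $\gamma\pm tu$ under the same linear map. By (3), their squared Hellinger distance is at most $10t^2\|u\|^2$. Averaging over $\mathbf A$,

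$$H^2(P_t^m,P^m_{-t})\le10t^2\,\mathbb E\|u\|^2+2\,\mathbb P(\mathcal B)\lesssim\frac{t^2m^2}{KdL}+\frac1K .$$

### A.2 The case $d<\log K$

Here $L\le2\log K$ and $\log K\le m\le9K^{3/4}\log K$. To gain the factor $\log K$, we hide *which* slots carry reward.

Let $\mathcal J(y)$ denote the trace of the Fisher information matrix of a random vector $y$. We use the following published results; the first three are classical (Stam, 1959).

- Adding an independent vector does not increase $\mathcal J$.
- For independent real variables, $1/\mathcal J(y+y')\ge1/\mathcal J(y)+1/\mathcal J(y')$.
- (De Bruijn's identity.) Let $y$ have finite variance, and let $W$ be an independent standard Gaussian vector. For $u>0$, the differential entropy of $y+\sqrt uW$ has derivative $\frac12\mathcal J(y+\sqrt uW)$ in $u$.
- (A special case of Vershynin, 2018, Theorem 4.6.1.) There is an absolute $C_1\ge2$ such that the following holds. If $N\ge C_1m$ and the $N\times m$ matrix $\Xi$ has independent centered entries of variance one, bounded by $3$, then $\Xi^\top\Xi\succeq(N/4)I$ with probability at least $1-2e^{-m}$.

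A sum of three independent uniform variables on $[0,1]$ has a $C^1$ density that vanishes quadratically at the endpoints. Its Fisher information is therefore finite. Grouping summands in threes gives an absolute $C_0\ge1$ such that

$$\mathcal J\big(\text{sum of }\ell\text{ independent uniforms on }[0,\alpha]\big)\le\frac{C_0}{\ell\alpha^2}\qquad(\ell\ge3). \tag{5}$$

**Step 1: The sparse part of the mask.** Set

$$r=\lceil\log_2d\rceil,\qquad\rho=d^{1/r}\in[\sqrt2,2],\qquad s=1+\Big\lceil\frac{10C_0m}{\log K}\Big\rceil,$$

$$\alpha_j=\frac{\rho^{-j}}{24s},\qquad J=\lceil12\log K\rceil,\qquad B=\lceil K^{1/5}\rceil .$$

Note that $s\asymp m/\log K\lesssim K^{3/4}$. Give each pair $(j,\ell)\in[J]\times[s]$ its own block of $B$ mask slots. This uses $O(K^{19/20}\log K)$ slots. Choose one slot $k(j,\ell)$ uniformly and independently from each block, and define

$$g_1(a)=\sum_{j\le J}\sum_{\ell\le s}\alpha_j\,\frac{a_{k(j,\ell)}-1}{d}.$$

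Then $0\le g_1\le1/8$ and $g_1(\mathbf 1)=0$.

For $j\le J$, let $D_{ij\ell}=(A_{i,k(j,\ell)}-1)/d$. These variables are iid uniform on $\{0,1/d,\dots,(d-1)/d\}$ given the selected slots, and hence also unconditionally. For the analysis, extend the array to all $j>J$ with auxiliary independent variables of the same law. Define $y\in\mathbb R^m$ by

$$y_i=\sum_{j\ge1}\sum_{\ell\le s}\alpha_jD_{ij\ell}=g_1(A_i)+\zeta_i,\qquad0\le\zeta_i\le\rho^{-J}\le K^{-4}.$$

Since $\alpha_{j+r}=\alpha_j/d$, the sum

$$U_{ij\ell}=\sum_{b\ge0}\alpha_{j+br}D_{i,j+br,\ell}$$

is a scaled base-$d$ expansion with uniform digits. It is therefore exactly uniform on $[0,\alpha_j]$.

The $y_i$ are iid, and each equals $\sum_\ell U_{i1\ell}$ plus an independent remainder. By (5),

$$\mathcal J(y)\le\frac{mC_0}{s\alpha_1^2}\lesssim ms. \tag{6}$$

This is the smoothness we need, but it concerns the law of $y$ when the slates are hidden. Steps 2 and 3 show that it survives when they are revealed.

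**Step 2: The slates say little about $y$.** We claim that the mutual information satisfies

$$I(y;\mathbf A)\lesssim s. \tag{7}$$

Order the blocks $p=(j,\ell)$ lexicographically. Let $\mathbf C_p$ be the $m\times B$ array of logged actions in block $p$, and let $k_p$ be its selected slot. The selected slots are independent of the arrays, so the chain rule gives

$$I(y;\mathbf A)=\sum_pI(y;\mathbf C_p\mid\mathbf C_{<p})\le\sum_pI(y;\mathbf C_p\mid\mathbf C_{<p},k_{<p}).$$

Fix $p=(j,\ell)$. Under this conditioning, the contributions of the earlier blocks are known and can be subtracted from $y$. What remains is the vector $z$ with coordinates

$$z_i=U_{ij\ell}+\sum_{\ell'\ne\ell}U_{i,j+1,\ell'},$$

plus a vector built from other digits, which is independent of $(z,\mathbf C_p)$. All of these are independent of the conditioning variables. The term for $p$ is thus at most $I(z;\mathbf C_p)$.

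The vector $z$ is obtained by choosing one of the $B$ iid columns of $\mathbf C_p$ and sending its entries through a memoryless channel. To describe the channel, let $v$ be the density of $\sum_{\ell'\ne\ell}U_{i,j+1,\ell'}$, and abbreviate $U=U_{ij\ell}$, $D=D_{ij\ell}$ and $\alpha=\alpha_j$. For one coordinate, the conditional and marginal output densities are

$$v_D(x)=\mathbb E[v(x-U)\mid D],\qquad\bar v(x)=\frac1\alpha\int_0^\alpha v(x-u)\,du .$$

A variance is at most one quarter of the squared range. Together with the Cauchy–Schwarz inequality, this gives

$$\operatorname{Var}v_D(x)\le\operatorname{Var}v(x-U)\le\frac14\Big(\int_0^\alpha|v'(x-u)|\,du\Big)^2\le\frac{\alpha\,\bar v(x)}4\int_0^\alpha\frac{v'(x-u)^2}{v(x-u)}\,du .$$

Divide by $\bar v(x)$ and integrate over $\{\bar v>0\}$. Using (5) and $\alpha_j\le2\alpha_{j+1}$,

$$\chi^2:=\int\frac{\operatorname{Var}v_D(x)}{\bar v(x)}\,dx\le\frac{\alpha_j^2}4\cdot\frac{C_0}{(s-1)\alpha_{j+1}^2}\le\frac{C_0}{s-1}\le\frac{\log K}{10m}.$$

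The density $v_{\mathbf C}$ of $z$ given $\mathbf C_p$ is an average of $B$ independent random product densities, each with mean $\bar v^{\otimes m}$. Apply Jensen's inequality and expand the square:

$$I(z;\mathbf C_p)\le\log\int\frac{\mathbb E\,v_{\mathbf C}^2}{\bar v^{\otimes m}}=\log\Big(1-\frac1B+\frac{(1+\chi^2)^m}B\Big)\le\frac{e^{m\chi^2}}B\le K^{-1/10}.$$

Summing over blocks gives $I(y;\mathbf A)\le sJK^{-1/10}\lesssim s$, which is (7).

**Step 3: From information to smoothness.** Let

$$N=\lceil C_1m\rceil,\qquad\lambda=\frac1{48N},\qquad\tau=\frac{\lambda^2N}8\asymp\frac1m .$$

Write $y^u=y+\sqrt uW$, with $W$ an independent standard Gaussian vector. Let $\mathcal J(y^u\mid\mathbf A)$ be the trace Fisher information of the conditional law, averaged over the finitely many values of $\mathbf A$. De Bruijn's identity, applied with and without conditioning, gives

$$\int_\tau^{2\tau}\big[\mathcal J(y^u\mid\mathbf A)-\mathcal J(y^u)\big]\,du=2\big[I(y^\tau;\mathbf A)-I(y^{2\tau};\mathbf A)\big]\le2I(y;\mathbf A).$$

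The conditional Fisher information is nonincreasing in $u$, and $\mathcal J(y^u)\le\mathcal J(y)$. By (6) and (7),

$$\mathcal J(y^{2\tau}\mid\mathbf A)\le\mathcal J(y)+\frac{2I(y;\mathbf A)}\tau\lesssim ms\lesssim\frac{m^2}{\log K}.$$

Let $Q_t$ be the law of $(\mathbf A,\ t\boldsymbol\psi+y^{2\tau})$. The conditional Fisher matrix $\mathbf J_{\mathbf A}$ of $y^{2\tau}$ depends only on the mask slots, so it is independent of $\boldsymbol\psi$. By (3) and (2),

$$H^2(Q_t,Q_{-t})\le t^2\,\mathbb E[\boldsymbol\psi^\top\mathbf J_{\mathbf A}\boldsymbol\psi]=t^2\,\mathbb E\psi(A)^2\;\mathcal J(y^{2\tau}\mid\mathbf A)\lesssim\frac{t^2m^2}{KdL}. \tag{8}$$

**Step 4: Removing the auxiliary noise.** It remains to dispense with $\zeta$ and $W$. Let $Q'_t$ be the law of $(\mathbf A,\ t\boldsymbol\psi+y^{2\tau}-\zeta)$. Condition on everything except $W$ and apply (3). This gives

$$H^2(Q_t,Q'_t)\le\frac{mK^{-8}}{8\tau}\lesssim\frac1K. \tag{9}$$

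We now produce the Gaussian term from additive rewards. Take $N$ further disjoint pairs of mask slots $(k_\ell,k_\ell')$. For large $K_0$, there are enough slots for these and for Step 1. Define

$$\xi_\ell(a)=\frac{a_{k_\ell}-a_{k'_\ell}}{\sqrt{(d^2-1)/6}},\qquad\tilde g_2(a)=\lambda\sum_{\ell\le N}\gamma_\ell\,\xi_\ell(a),$$

with independent standard Gaussian $\gamma_\ell$. Let $P'_t$ be the law of the observations when $g_1+\tilde g_2$ takes the place of the mask.

The entries $\Xi_{\ell i}=\xi_\ell(A_i)$ are independent and centered, have variance one, and are bounded by $3$. Given $\mathbf A$, the vector $(\tilde g_2(A_i))_{i\le m}$ is centered Gaussian with covariance $\lambda^2\Xi^\top\Xi$. This covariance dominates $2\tau I$ except with probability $2e^{-m}\le2/K$.

When it does, the conditional laws under $P'_{\pm t}$ arise from those under $Q'_{\pm t}$ by adding an independent Gaussian vector of covariance $\lambda^2\Xi^\top\Xi-2\tau I$. Hence

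$$H^2(P'_t,P'_{-t})\le H^2(Q'_t,Q'_{-t})+\frac4K. \tag{10}$$

Finally, set $g_2=\tilde g_2$ if $\sum_\ell|\gamma_\ell|\le2N$, and $g_2=0$ otherwise. Then $|g_2|\le1/8$ and $g_2(\mathbf 1)=0$, so $g=g_1+g_2$ is a mask. Since $\mathbb Ee^{|\gamma_\ell|}\le2e^{1/2}$, the truncation occurs with probability at most $(2e^{-3/2})^N\le e^{-m}\le1/K$. Thus

$$H^2(P^m_{\pm t},P'_{\pm t})\le\frac2K .$$

Combining this with (8), (9), (10) and the triangle inequality for $H$ proves the lemma. ∎
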